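\documentclass[10pt]{article}
\usepackage[a4paper,textwidth=6.5in,top=1in,bottom=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem*{thmAinf}{Theorem A (informal)}
\newtheorem*{thmBinf}{Theorem B (informal)}
\newtheorem*{thmCinf}{Theorem C (informal)}
\newtheorem{mainthm}{Theorem}
\renewcommand{\themainthm}{\Alph{mainthm}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Qs}{\mathcal Q}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Lc}{\mathcal L}
\newcommand{\En}{\mathsf E}
\newcommand{\Mo}{\mathsf M_\beta}
\newcommand{\Lg}{\mathsf L}
\newcommand{\Sph}{S^{2n-1}}
\newcommand{\eo}{\mathbf e_1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}
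\DeclareMathOperator{\spn}{span}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The logarithmic factor in sliced $\mathcal W_1$ tomography with neural quantum states: the sharp stability exponent and lower bounds at finite width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kajisa (arXiv:2611.40603) studied the reconstruction of an $n$-mode pure state by a network of Gaussian units, the loss being the $L^q$ norm over directions of the 1-Wasserstein distances between quadrature distributions. Suppose that the target and the network state have bounded exponential moments of the photon number. That work bounds the infidelity $u$ of a stationary point near the target by $\delta^2$ times a power of a logarithm, where $\delta$ is the error of approximating the target by the tangent space of the network. We show that the logarithm cannot be removed. Put $\alpha=\frac54+\frac{2n-1}{\min\{q,2\}}$. Theorem~A states that, under the same moment bounds, the loss is at least of order $\sqrt u\,(\log\frac eu)^{-\alpha/2}$, and that this order is attained at every target whose moment is strictly below the bound. It follows that $u\lesssim\delta^2(\log\frac eu)^\alpha$ at stationary points near the target, which for $q\ge2$ lowers the known exponent from $n+2$ to $n+\frac34$. Theorem~B shows that $n+\frac34$ is optimal for Gaussian networks when $q=\infty$, by means of stationary points with a single nonzero amplitude. Theorem~C gives, for every $q<\infty$, local minimizers of networks of width two with $u/\delta^2\gtrsim(\log\frac1u)^{1/4}/\log\log\frac1u$. For these $q$ the exact exponent for Gaussian networks remains open. In both constructions the units are translates of the vacuum and the target varies with $u$.
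\end{abstract}

\section{Introduction}

Homodyne detection of a pure state $\phi\in L^2(\R^n)$ gives, for each direction $\theta\in\Sph$ of phase space, a probability distribution $\mathbb P^\theta_\phi$ on the line, called a slice. Kajisa \cite{K} studies the reconstruction of $\phi$ by minimizing
\[
\Lc_q(\psi)=\big\|\theta\mapsto\mathcal W_1(\mathbb P^\theta_\psi,\mathbb P^\theta_\phi)\big\|_{L^q(\Sph)}\qquad(1\le q\le\infty)
\]
over normalized sums $\psi_\omega$ of Gaussian units with trainable amplitudes and centers. The error is the infidelity $u=1-|\ip\phi\psi|^2$.

Write $\Lg(u):=\log(e/u)$ and $r:=\min\{q,2\}$. For states near the target, and under a bound on the exponential moments of the photon number, \cite[Lemma~3.1 and Proposition~4.1]{K} give
\begin{equation}\label{eq:old}
u\lesssim\Lg(u)^{1+2n/r}\,\Lc_q(\psi)^2,\qquad\text{and}\qquad u\lesssim\Lg(u)^{2+2n/r}\,\delta_\omega^2\quad\text{at a stationary point }\omega.
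\end{equation}
Here $\delta_\omega$ is the error of approximating the target by the range of the derivative of the network. The first inequality is the stability estimate on which the local theory of \cite{K} rests. The second says that a stationary point is nearly as accurate as its tangent space permits. In the numerical example of \cite{K}, the infidelity is only $1.05$ to $1.63$ times the squared approximation error along the directions used by the optimizer. One may therefore suspect that the logarithms come from the proof. We determine the exact power in the first inequality, determine it in the second for $q=\infty$, and show for every $q$ that a positive power is needed in the second.

\subsection{Main results}

The exponent that governs the problem is
\begin{equation}\label{eq:alpha}
\alpha:=\frac54+\frac{2n-1}{r}.
\end{equation}
It equals $n+\frac34$ for $q\ge2$ and $2n+\frac14$ for $q=1$. In the informal statements, all targets and states obey a common bound on an exponential moment.

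\begin{thmAinf}
Both exponents in \eqref{eq:old} can be replaced by $\alpha$. In the first inequality this is optimal for every $n$, every $q$, and every target whose moment is strictly below the bound.
\end{thmAinf}

\paragraph{Sketch of the proof of Theorem~A.}
The moment bound confines the error to a ball of radius $R\asymp\Lg(u)^{1/2}$ in phase space. A coherent state at distance $R$ interferes with the target in a cap of directions of radius $1/R$, and contributes $R^{-1}$ to the linearized $\mathcal W_1$ there. This is not the worst case. A packet stretched radially to length $\sqrt R$ focuses its fringes on an interval of length $R^{-1/2}$ and contributes only $R^{-5/4}$. One packet is extremal for $q\le2$, and a superposition of about $R^{2n-1}$ packets is extremal for $q\ge2$. A maximal estimate of Strichartz type shows that no stronger focusing is possible.

\medskip
A direction in which the loss is weak does not by itself produce a bad stationary point. The direction must be nearly representable by the units, and a generalized gradient must vanish exactly on the tangent space. The next two theorems achieve this for units that are translates of the vacuum.

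\begin{thmBinf}
For $q=\infty$ and every $n$ there is a sequence of targets and stationary points with $u\to0$ and $u\gtrsim\Lg(u)^{n+3/4}\delta_\omega^2$.
\end{thmBinf}

\paragraph{Sketch of the proof of Theorem~B.}
The network state is the vacuum. The target differs from it by a large multiple of the extremal superposition and by a small term that fixes the maximizing direction. A third, exponentially small term turns the optimal Kantorovich potential into a triangular wave on a long interval. The inner product of the gradient with a unit then changes sign many times as the center of the unit moves. We place units of amplitude zero at the zeros, so that stationarity holds exactly. There are enough zeros for these units to approximate the extremal superposition.

\begin{thmCinf}
For every $q<\infty$ and every $n$ there is a sequence of targets and local minimizers of networks of width two with $u\to0$ and $u\gtrsim\Lg(u)^{1/4}\delta_\omega^2/\log\Lg(u)$.
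\end{thmCinf}

\paragraph{Sketch of the proof of Theorem~C.}
Adding an oscillation of mean zero to a positive function does not change its $L^1$ norm until the sum becomes negative somewhere. Over a positive background, the loss therefore responds to the height of the fringes and not to their mass. We give the target a stretched packet of small norm whose fringes are tall and narrow. The loss is lowered by a unit that halves their height, although this unit has a much larger norm than the packet.

\subsection{Related work}

\paragraph{Sliced Wasserstein distances.}
The closest work is \cite{K}. We use its setting, its Moyal identity argument, and its method of comparing an upper and a lower bound on the loss at a stationary point. For probability measures, sharp or nearly sharp comparisons of $\mathcal W_1$ with its sliced versions are due to Carlier, Figalli, M\'erigot and Wang \cite{CFMW} and to Niles-Weed and Shkrob \cite{NS}. The latter pass from the sliced to the max-sliced distance by superposing anisotropic examples over a separated set of directions, and Lemma~\ref{lem:g} takes the same step. Our problem differs in that the error is measured in the Hilbert norm of a wave function.

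\paragraph{Phase retrieval.}
For one mode, the slices are the squared moduli of a Schr\"odinger evolution. Uniqueness results for this problem are in \cite{J,PRT}, and the failure of uniform stability for phase retrieval by frames in infinite dimensions is shown in \cite{CCD}. Theorem~A gives the exact order of the instability for the present loss and class of states.

\paragraph{Harmonic analysis and approximation.}
Lemma~\ref{lem:max} uses the classical linearization of a maximal function and the $TT^*$ method. The stretched packet is a phase-space form of Knapp's example in restriction theory \cite{Str,St}. Approximation by coherent states through zeros of the Bargmann transform is classical, as is the lack of strict convexity in $L^1$ approximation \cite{P}.

\subsection{Organization}
Section~\ref{sec:setting} gives the setting and the facts taken from \cite{K}. Section~\ref{sec:results} states the results, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:discussion} describes what remains open.

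\section{Setting}\label{sec:setting}

\subsection{Slices and loss}

The inner product of $L^2(\R^n)$ is conjugate linear in its first argument. The energy is $\En(f):=\sum_j(\|x_jf\|^2+\|\partial_jf\|^2)$, and $\Qs$ is the space with norm $\|f\|_\Qs^2:=\|f\|^2+\En(f)$. With $h_k$ ($k\in\mathbb N_0^n$) the Hermite basis, $\Mo(f):=\sum_ke^{\beta|k|}|\ip{h_k}f|^2$. The vacuum is $h_0$.

We identify phase space with $\C^n$, write $z^*z':=\sum_j\bar z_jz_j'$, and let $\eo$ be the first basis vector. For $z=\xi+i\varpi$ put $X_z:=\xi\cdot x-i\varpi\cdot\nabla$ and $V(z):=e^{iX_z}$. Then
\begin{equation}\label{eq:weyl}
V(z)^*V(z')=e^{\frac i2\Im z^*z'}\,V(z'-z).
\end{equation}
Let $\varsigma$ be the uniform probability measure on the unit sphere $\Sph\subset\C^n$. For $\theta\in\Sph$, let $E_\theta$ be the spectral measure of $X_\theta$. A unit vector $f$ has the slice $\mathbb P^\theta_f:=\ip f{E_\theta(\cdot)f}$, with distribution function $F^\theta_f$. For unit vectors $\phi,\psi\in\Qs$, where $\phi$ is the target, put
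\[
\mathcal W_\theta(\psi):=\|F^\theta_\phi-F^\theta_\psi\|_{L^1(\R)},\qquad\Lc_q(\psi):=\|\mathcal W_\theta(\psi)\|_{L^q(\varsigma)},\qquad u(\psi):=1-|\ip\phi\psi|^2.
\]
Let $\Kc$ be the set of 1-Lipschitz functions $\mu:\R\to\R$ with $\mu(0)=0$, with locally uniform convergence. Put
\[
I_{\theta,\mu}(\psi):=\int\mu\,d(\mathbb P^\theta_\psi-\mathbb P^\theta_\phi)=\int\mu'\,(F^\theta_\phi-F^\theta_\psi)\,ds,\qquad
v_{\theta,\mu}(\psi):=\big(\mu(X_\theta)-\ip\psi{\mu(X_\theta)\psi}\big)\psi.
\]
Thus $\mathcal W_\theta=\max_\mu I_{\theta,\mu}$. A pair $(\theta,\mu)$ is \emph{active} at $\psi$ if $I_{\theta,\mu}(\psi)=\Lc_\infty(\psi)$.

\subsection{Networks and stationary points}

A network of width $m$ has the parameter $\omega=(a,c)\in\C^m\times(\R^n)^m$ and the state
\[
\psi_\omega:=\Psi_\omega/\|\Psi_\omega\|,\qquad\Psi_\omega:=\sum_{j=1}^ma_j\varphi_{c_j}\ne0,\qquad\varphi_y(x):=e^{-|x-y|^2/(2\sigma^2)}.
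\]
The constant prefactor of $\Psi_\omega$ in \cite{K} plays no role here. Let $\mathscr J(\omega)$ be the real-linear derivative of $\omega\mapsto\Psi_\omega$ and $\mathcal V(c):=\spn_\C\{\varphi_{c_j}\}$. Put
\[
\delta_\omega:=\dist\big(\ip\phi{\psi_\omega}\phi,\ran\mathscr J(\omega)\big),\qquad d_\omega:=\dist(\phi,\mathcal V(c)).
\]
Since $\psi_\omega\in\mathcal V(c)\subset\ran\mathscr J(\omega)$, we have $\delta_\omega^2\le d_\omega^2\le u(\psi_\omega)$. The point $\omega$ is \emph{stationary} if $0$ belongs to the Clarke gradient of $\omega\mapsto\Lc_q(\psi_\omega)$.

\subsection{Known facts}

We use the following results of \cite{K}.
\begin{itemize}
\item[(F1)] (Lemmas 2.2, 2.3, 5.2, 5.6, 5.7.) Slices are absolutely continuous, and $\|X_\theta f\|^2\le\En(f)$. The space $\Sph\times\Kc$ is compact, and $\ip f{\mu(X_\theta)f}$ is continuous on $\Sph\times\Kc\times\Qs$. The derivative of $f\mapsto I_{\theta,\mu}(f/\|f\|)$ at a unit vector $\psi$ is $2\Re\ip{v_{\theta,\mu}(\psi)}\cdot$, and $\|v_{\theta,\mu}(\psi)\|^2\le\En(\psi)$.
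\item[(F2)] (Lemma 2.6, Proposition 2.7.) The map $\omega\mapsto\Psi_\omega$ is $C^1$ into $\Qs$. At a point of positive loss all one-sided directional derivatives of the loss exist, and the point is stationary if and only if they are all nonnegative.
\item[(F3)] (Lemma 5.3.) If $\Mo(\phi),\Mo(\psi)\le\Lambda$ and $u=u(\psi)>0$, then $\En(\phi),\En(\psi)\le n+\frac2\beta\log\Lambda$, and $\psi=\ip\phi\psi\phi+\sqrt u\,g_\psi$ with a unit vector $g_\psi\perp\phi$ such that $\En(g_\psi)\le n+\frac2\beta\log\frac{4\Lambda}u$.
\item[(F4)] (Lemma 5.9 and its proof.) The loss is bounded below by a positive constant when the energies are bounded above and $u$ is bounded away from $0$. For orthogonal unit vectors $a,b\in\Qs$, the function $Z(z):=\ip a{V(z)a}-\ip b{V(z)b}$ satisfies $\int_{|z|^2\le4(\En(a)+\En(b))}|Z|^2\ge(2\pi)^n$.
\end{itemize}
We also use that $\{f:\Mo(f)\le\Lambda\}$ is bounded in the Schwartz space, and that $z\mapsto\ip f{V(z)f'}$ stays in a bounded set of Schwartz functions when $f$ and $f'$ do \cite[Chapter~1]{F}.

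\section{Main results}\label{sec:results}

Fix $n\ge1$, $1\le q\le\infty$, $\beta>0$ and $\Lambda>1$, and let $\alpha$ be as in \eqref{eq:alpha}. The positive constants $C$ and $u_0$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on these four numbers. The value of $C$ may change from line to line.

\begin{mainthm}[Sharp stability and the bound at finite width]\label{thm:A}
Let the target satisfy $\Mo(\phi)\le\Lambda$.
\begin{itemize}
\item[(i)] Every unit vector $\psi$ with $\Mo(\psi)\le\Lambda$ and $u:=u(\psi)>0$ satisfies $\Lc_q(\psi)\ge C^{-1}\sqrt u\,\Lg(u)^{-\alpha/2}$.
\item[(ii)] If $\Mo(\phi)<\Lambda$, then for every sufficiently small $u>0$ there is a unit vector $\psi$ with $\Mo(\psi)\le\Lambda$, $u(\psi)=u$ and $\Lc_q(\psi)\le C\sqrt u\,\Lg(u)^{-\alpha/2}$.
\item[(iii)] For any width and any $\sigma$, every stationary point $\omega$ with $\Mo(\psi_\omega)\le\Lambda$ and $0<u:=u(\psi_\omega)\le u_0$ satisfies $u\le C\,\Lg(u)^\alpha\,\delta_\omega^2$.
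\end{itemize}
\end{mainthm}

At the points in (iii), $\Lg(u)/\Lg(\delta_\omega^2)\to1$ as $u\to0$. The logarithms may therefore be evaluated at $\delta_\omega^2$, as in \cite{K}.

\begin{mainthm}[Optimality at finite width for $q=\infty$]\label{thm:B}
Let $q=\infty$ and $\sigma=1$. There is a sequence of targets $\phi$ and stationary points $\omega$, with $\Mo(\phi),\Mo(\psi_\omega)\le\Lambda$ and $0<u:=u(\psi_\omega)\to0$, along which
\[
u\ \ge\ C^{-1}\,\Lg(u)^{n+3/4}\,d_\omega^2\ \ge\ C^{-1}\,\Lg(u)^{n+3/4}\,\delta_\omega^2.
\]
The width is at most $\Lg(u)^C$, exactly one amplitude is nonzero, and $\psi_\omega=h_0$.
\end{mainthm}

\begin{mainthm}[Local minimizers of width two]\label{thm:C}
Let $q<\infty$, $\sigma=1$ and $m=2$. There is a sequence of targets $\phi$ and local minimizers $\omega$ of the loss with respect to all amplitudes and centers, with $\Mo(\phi),\Mo(\psi_\omega)\le\Lambda$ and $0<u:=u(\psi_\omega)\to0$, along which both amplitudes are nonzero and
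\[
u\ \ge\ C^{-1}\,\frac{\Lg(u)^{1/4}}{\log\Lg(u)}\,d_\omega^2.
\]
\end{mainthm}

The proof of Theorem~\ref{thm:A}(iii), like that of \cite[Proposition~4.1]{K}, does not use the shape of the units. For arguments of this generality, $\alpha$ is optimal for every $q$.

\begin{proposition}[Linear models]\label{prop:lin}
For every $q$ there is a sequence of targets $\phi$ with $\Mo(\phi)\le\Lambda$ and $0<u:=u(h_0)\to0$, and of two-dimensional complex subspaces $\mathcal V\subset\Qs$ containing $h_0$, such that $h_0$ is stationary for the loss restricted to $\mathcal V$ and $u\ge C^{-1}\Lg(u)^\alpha\dist(\phi,\mathcal V)^2$.
\end{proposition}

\section{Proofs}\label{sec:proofs}

\subsection{The linearized loss}

For a unit vector $f\in\Qs$ and $h\in\Qs$ put
\[
G^f_\theta h(s):=2\Re\big(\ip f{E_\theta((-\infty,s])h}-F^\theta_f(s)\ip fh\big),\qquad w^f_\theta(h):=\|G^f_\theta h\|_{L^1},\qquad N^f_q(h):=\|w^f_\theta(h)\|_{L^q(\varsigma)}.
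\]
The map $G^f_\theta$ is real-linear and vanishes on $\C f$, and $w^f_{-\theta}=w^f_\theta$. The function $G^f_\theta h$ is the distribution function of a signed measure of mass zero with finite first moment. Integration by parts and (F1) give
\begin{equation}\label{eq:dual}
2\Re\ip{v_{\theta,\mu}(f)}h=-\int\mu'\,G^f_\theta h\,ds,\qquad w^f_\theta(h)\le2\En(f)^{1/2}\|h\|.
\end{equation}
Also $\|G^f_\theta h\|_{L^\infty}\le2\|h\|$.

\begin{lemma}[Linearization]\label{lem:lin}
Let $f$ be a unit vector with $\Mo(f)\le\Lambda$, let $\|h\|_\Qs\le\frac12$, and put $\psi:=(f+h)/\|f+h\|$. Then $F^\theta_\psi-F^\theta_f=G^f_\theta h+O(\|h\|_\Qs^2)$ in $L^1(\R)$ and in $L^\infty(\R)$, uniformly in $\theta$.
\end{lemma}

\begin{proof}
Put $h':=(h-\ip fhf)/(1+\ip fh)$. Then $h'\perp f$, $\|h'\|_\Qs\lesssim\|h\|_\Qs$, and $\psi$ is proportional to $f+h'$. By the bounds above, $G^f_\theta h'-G^f_\theta h=O(\|h\|^2)$ in both norms. If $h'\ne0$, expanding $(1+\|h'\|^2)F^\theta_\psi$ gives
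\[
F^\theta_\psi-F^\theta_f-G^f_\theta h'=\|h'\|^2\big(F^\theta_{h'/\|h'\|}-F^\theta_\psi\big).
\]
The right side is at most $\|h'\|^2$ in $L^\infty$ and at most $\|h'\|\En(h')^{1/2}+\|h'\|^2\En(\psi)^{1/2}$ in $L^1$.
\end{proof}

\subsection{A maximal estimate and the lower bound}

In this subsection and the next, $\phi$ is a unit vector with $\Mo(\phi)\le\Lambda$. Fix a smooth even function $\chi:\R\to[0,1]$ that is supported in $\frac12\le|k|\le4$ and equals $1$ on $1\le|k|\le2$. Put $K_\lambda(s):=\frac1{2\pi}\int\chi(k/\lambda)e^{iks}dk$.

\begin{lemma}[Maximal estimate]\label{lem:max}
For $\lambda\ge1$ and $h\in L^2(\R^n)$,
\[
\int\sup_{s\in\R}\big|\ip{K_\lambda(X_\theta-s)\phi}h\big|^2\,d\varsigma(\theta)\ \lesssim\ \lambda^{3/2-2n}\|h\|^2.
\]
\end{lemma}

\begin{proof}
Let $\chi_+:=\chi\mathbf 1_{(0,\infty)}$ and $U_{\theta,s}:=\int\chi_+(k/\lambda)e^{-iks}V(k\theta)\phi\,dk$. Since $2\pi K_\lambda(X_\theta-s)\phi=U_{\theta,s}+U_{-\theta,-s}$, it suffices to treat $U_{\theta,s}$. Put $Y(z):=\ip\phi{V(z)\phi}$ and $\kappa:=\Im\theta^*\theta'$. By \eqref{eq:weyl}, with the second integration variable written as $k+t$,
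\begin{gather*}
\ip{U_{\theta,s}}{U_{\theta',s'}}=\iint e^{i(ks-(k+t)s'+\kappa k(k+t)/2)}\,a_t(k)\,dk\,dt,\\
a_t(k):=\chi_+\Big(\frac k\lambda\Big)\chi_+\Big(\frac{k+t}\lambda\Big)Y\big(t\theta'+k(\theta'-\theta)\big).
\end{gather*}
The squared modulus of the argument of $Y$ is $t^2+k(k+t)|\theta-\theta'|^2$, and $k,k+t\asymp\lambda$ on the support. As $Y$ is a Schwartz function, $\|a_t'\|_{L^1}\lesssim(1+|t|+\lambda|\theta-\theta'|)^{-2n-2}$. The phase is a quadratic polynomial in $k$ with second derivative $\kappa$. Van der Corput's lemma \cite[Chapter~VIII, \S1.2]{St} bounds the integral over $k$ by $C|\kappa|^{-1/2}\|a_t'\|_{L^1}$. Hence, for all $s$ and $s'$,
\begin{equation}\label{eq:kernel}
|\ip{U_{\theta,s}}{U_{\theta',s'}}|\lesssim|\Im\theta^*\theta'|^{-1/2}(1+\lambda|\theta-\theta'|)^{-2n}.
\end{equation}
The number $\Im\theta^*\theta'$ is the coordinate of $\theta'$ along the tangent vector $i\theta$. Therefore
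\[
\int_{|\theta'-\theta|\le\rho}|\Im\theta^*\theta'|^{-1/2}d\varsigma(\theta')\lesssim\rho^{2n-3/2}.
\]
Summing over $\rho=2^j/\lambda$ ($j\ge0$) shows that the integral of the right side of \eqref{eq:kernel} over $\theta'$ is $O(\lambda^{3/2-2n})$. By Schur's test, for any measurable function $s(\theta)$, the map $b\mapsto\int b(\theta)U_{\theta,s(\theta)}d\varsigma$ from $L^2(\varsigma)$ to $L^2(\R^n)$ has squared norm $O(\lambda^{3/2-2n})$. So does its adjoint. Let $s(\theta)$ maximize $|\ip{U_{\theta,s}}h|$ over a finite set of rationals, and let this set increase to $\mathbb Q$.
\end{proof}

\begin{lemma}[Lower bound on the linearized loss]\label{lem:low}
Every unit vector $h\in\Qs$ orthogonal to $\phi$ satisfies $N^\phi_q(h)\gtrsim\En(h)^{-\alpha/2}$.
\end{lemma}

\begin{proof}
Write $w_\theta:=w^\phi_\theta(h)$ and $N:=N^\phi_r(h)\le N^\phi_q(h)$. Apply (F4) to $(\phi\pm h)/\sqrt2$. Then $Z(z)=\ip\phi{V(z)h}+\ip h{V(z)\phi}$. Since $\En(h)\ge n$, the integral of $|Z|^2$ over a ball of radius $C\En(h)^{1/2}$ is at least $1$.

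With $D_\theta:=(G^\phi_\theta h)'$ we have $Z(k\theta)=\int e^{iks}D_\theta(s)\,ds$. Fix $\lambda\ge1$ and put
\[
f_\theta(s):=K_\lambda*D_\theta(s)=2\Re\ip{K_\lambda(X_\theta-s)\phi}h.
\]
We have three bounds:
\[
\|f_\theta\|_{L^1}\lesssim\lambda w_\theta,\qquad\int\|f_\theta\|_{L^\infty}^2d\varsigma\lesssim\lambda^{3/2-2n},\qquad\|f_\theta\|_{L^2}\lesssim1.
\]
The first holds because $f_\theta=K_\lambda'*G^\phi_\theta h$. The second is Lemma~\ref{lem:max}. For the third, Schur's test with the kernel $|\ip{V(k\theta)\phi}{V(k'\theta)\phi}|=|Y((k'-k)\theta)|$ gives $\int|Z(k\theta)|^2dk\lesssim1$.

Put $p:=2r/(r+2)\le1$, so that $p/r+p/2=1$. By the third bound,
\[
\|f_\theta\|_{L^2}^2\lesssim\|f_\theta\|_{L^2}^{2p}\le(\|f_\theta\|_{L^1}\|f_\theta\|_{L^\infty})^p.
\]
Polar coordinates, Plancherel's identity and H\"older's inequality now give
\[
\int_{\lambda\le|z|\le2\lambda}|Z|^2\lesssim\lambda^{2n-1}\int\|f_\theta\|_{L^2}^2\,d\varsigma\lesssim\lambda^{2n-1}\big(\lambda N\cdot\lambda^{3/4-n}\big)^p=(\lambda^\alpha N)^p.
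\]
For $|k|\le1$ we have $|Z(k\theta)|\le\min\{2,w_\theta\}$, so the unit ball contributes $O(N^p)$. Summing over dyadic $\lambda\lesssim\En(h)^{1/2}$ gives $1\lesssim(\En(h)^{\alpha/2}N)^p$.
\end{proof}

\subsection{Stretched packets}

From now on $R$ is a large parameter, and all assertions are made for $R$ sufficiently large. The coherent states are
\[
e_z:=V(-iz)h_0=e^{-|z|^2/4}\sum_k\frac{(z/\sqrt2)^k}{\sqrt{k!}}\,h_k,\qquad\ip{e_z}{e_{z'}}=e^{-|z|^2/4-|z'|^2/4+z^*z'/2}.
\]
They satisfy $\overline{e_z}=e_{\bar z}$ and $e_z(-x)=e_{-z}(x)$. For real $y$ and $\sigma=1$ we have $e_y=\pi^{-n/4}\varphi_y$.

Call a vector $f$, depending on $R$, \emph{admissible} if it is the integral of $e_z$ against a complex measure on $\{|z|\le2R\}$ of total variation at most $R^C$. Since $\En(e_z)=n+|z|^2$ and $\Mo(e_z)=\exp((e^\beta-1)|z|^2/2)$, an admissible vector satisfies
\begin{equation}\label{eq:adm}
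\|f\|_\Qs\le R^C,\qquad\Mo(f)\le e^{CR^2}.
\end{equation}

Fix a nonzero smooth function $\chi_0\ge0$ supported in $[-1,1]$. For $\zeta\in\Sph$ put
\[
B_\zeta:=R^{-1/4}\int\chi_0\Big(\frac{\rho-R}{\sqrt R}\Big)e_{\rho\zeta}\,d\rho.
\]
From $\ip{e_{\rho\zeta}}{e_{\rho'\zeta}}=e^{-(\rho-\rho')^2/4}$ we get $\|B_\zeta\|\asymp1$.

\begin{lemma}[One packet]\label{lem:knapp}
With $\vartheta:=\min_\pm|\theta\mp i\zeta|$, we have $w^\phi_\theta(B_\zeta)\lesssim R^{-5/4}(1+R\vartheta)^{-2n}$.
\end{lemma}

\begin{proof}
Put $\theta_0:=i\zeta$. Replacing $\theta$ by $-\theta$ if necessary, assume $\Re\theta^*\theta_0\ge0$, so that $\vartheta=|\theta-\theta_0|$. Let $\kappa:=\Im\theta^*\theta_0$, which satisfies $|\kappa|\le\vartheta$, and let $Y_0(z):=\ip\phi{V(z)h_0}$. Define a Schwartz function $S$ by
\[
\hat S(k):=\int e^{iks}S(s)\,ds=\frac{\ip\phi{V(k\theta)B_\zeta}}{1-ik}.
\]
The measure $\ip\phi{E_\theta(\cdot)B_\zeta}$ has density $S+S'$. Hence $\ip\phi{\mu(X_\theta)B_\zeta}=\int(\mu-\mu')S$ and $\ip\phi{B_\zeta}=\int S$. By \eqref{eq:dual},
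\begin{equation}\label{eq:wS}
w^\phi_\theta(B_\zeta)\lesssim\int(1+|s|)\,|S(s)|\,ds.
\end{equation}
By \eqref{eq:weyl} and the substitution $\rho=k+t$,
\[
e^{-ikR\kappa}\hat S(k)=R^{-1/4}\int\chi_0\Big(\frac{k+t-R}{\sqrt R}\Big)\,e^{i\kappa(k(k+t)/2-Rk)}\,\frac{Y_0\big(k(\theta-\theta_0)-t\theta_0\big)}{1-ik}\,dt.
\]
Put $M:=1+|t|+R\vartheta$. On the support of the integrand the following hold.
\begin{itemize}
\item The argument $k\theta-\rho\theta_0$ of $Y_0$ has modulus at least $|t|/\sqrt2$, because $\Re\theta^*\theta_0\ge0$. Its modulus is also at least $\dist(\rho\theta_0,\R\theta)\ge\rho\vartheta/\sqrt2$. Its derivative in $k$ has modulus $\vartheta\le M/R$.
\item Since $R/2\le(1+|k|)(1+|t|)$, we have $|1-ik|^{-1}\lesssim M/R$.
\item The first derivative of the phase is $\kappa(k+t/2-R)=O(M^2R^{-1/2})$, and the second is $\kappa=O(M/R)$.
\end{itemize}
As $Y_0$ is a Schwartz function, for $j\le3$ the $j$-th derivative of the integrand in $k$ is $O(R^{-1-j/2}M^{-2n-3})$. For each $t$, the variable $k$ ranges over an interval of length $2\sqrt R$. Thus
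\[
\big\|\partial_k^j\big(e^{-ikR\kappa}\hat S\big)\big\|_{L^1}\lesssim R^{-3/4-j/2}(1+R\vartheta)^{-2n-1}.
\]
Fourier inversion gives $|S(s)|\lesssim R^{-3/4}(1+R\vartheta)^{-2n-1}(1+\sqrt R\,|s-R\kappa|)^{-3}$. Insert this in \eqref{eq:wS} and use $|R\kappa|\le R\vartheta$.
\end{proof}

We take the directions of the packets in a cap whose position will matter in the proof of Theorem~\ref{thm:B}. Put $\gamma:=10^{-6}$ and $\mathcal C:=\{\zeta\in\Sph:|\zeta-e^{2i\gamma}\eo|\le\gamma\}$. Every $\zeta\in\mathcal C$ satisfies
\begin{equation}\label{eq:cap}
|\zeta-\eo|\le3\gamma,\qquad\Im\zeta_1\ge0.9\gamma,\qquad\Im\zeta_1\ge\tfrac12|\Im\zeta|.
\end{equation}
Let $\mathcal D:=\{\rho\zeta:\zeta\in\mathcal C,\ |\rho-R|\le\sqrt R\}$ and $\mathcal D^\sharp:=\{\pm z,\pm\bar z:z\in\mathcal D\}$.

\begin{lemma}[Extremal directions]\label{lem:g}
There is a real, even, admissible unit vector $g$, represented by a measure on $\mathcal D^\sharp$, such that $N^\phi_q(g)\lesssim R^{-\alpha}$ and $\ip\phi g\to0$ as $R\to\infty$.
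\end{lemma}

\begin{proof}
For $\zeta\in\mathcal C$, the vector $\tilde B_\zeta:=B_\zeta+B_{\bar\zeta}+B_{-\zeta}+B_{-\bar\zeta}$ is real and even. By \eqref{eq:cap}, its four terms have exponentially small inner products, so $\|\tilde B_\zeta\|\asymp1$. If $q\le2$, let $\Sigma$ consist of one point of $\mathcal C$. If $q>2$, let $\Sigma$ be a maximal $R^{-1}$-separated subset of $\mathcal C$, so that $\#\Sigma\asymp R^{2n-1}$. By averaging over signs, some choice of signs gives $\|\sum_\Sigma\pm\tilde B_\zeta\|^2\gtrsim\#\Sigma$. Let $g$ be this sum, normalized.

For $q\le2$, integrating Lemma~\ref{lem:knapp} gives $N^\phi_q(g)\lesssim R^{-5/4-(2n-1)/q}$. For $q>2$, separation gives $\sum_\Sigma(1+R|\theta-i\zeta|)^{-2n}\lesssim1$ for every $\theta$, and hence $\sup_\theta w^\phi_\theta(g)\lesssim R^{-5/4-(2n-1)/2}$. Finally, $\ip\phi g\to0$ because $\ip\phi{e_z}$ decays faster than any power of $|z|$.
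\end{proof}

\subsection{Proof of Theorem~\ref{thm:A}}

(i) Let $u$ be small. By (F3), $\psi$ is proportional to $\phi+h$ with $h\perp\phi$, $\|h\|^2=u/(1-u)$ and $\En(h/\|h\|)\lesssim\Lg(u)$. Lemma~\ref{lem:lin} gives
\begin{equation}\label{eq:LN}
\Lc_q(\psi)=N^\phi_q(h)+O(u\Lg(u)),
\end{equation}
and Lemma~\ref{lem:low} gives $N^\phi_q(h)\gtrsim\sqrt u\,\Lg(u)^{-\alpha/2}$. This proves (i) for $u$ below a constant. For the remaining $u$, it follows from (F4).

(ii) Take $R^2$ to be a small constant multiple of $\log(1/u)$, so that the vector $g$ of Lemma~\ref{lem:g} has $\Mo(g)\le u^{-1/2}$ by \eqref{eq:adm}. Let $g_\perp$ be the normalized component of $g$ orthogonal to $\phi$, and put $\psi:=\sqrt{1-u}\,\phi+\sqrt u\,g_\perp$. Then $\Mo(\psi)^{1/2}\le\Mo(\phi)^{1/2}+O(u^{1/4})\le\Lambda^{1/2}$ for small $u$. By \eqref{eq:LN}, $\Lc_q(\psi)\lesssim\sqrt u\,R^{-\alpha}+u\Lg(u)$.

(iii) Write $\psi:=\psi_\omega$ and $\ip\phi\psi\phi=(1-u)(\psi+h)$. By (F3), $h=\frac u{1-u}\ip\phi\psi\phi-\sqrt u\,g_\psi$, so $\|h\|_\Qs^2\lesssim u\Lg(u)$. By the definition of $\delta_\omega$, there is a parameter direction $\dot\omega$ for which $y:=\mathscr J(\omega)\dot\omega/\|\Psi_\omega\|$ satisfies $\|y-\psi-h\|=\delta_\omega/(1-u)$. By \eqref{eq:dual} and Lemma~\ref{lem:lin} at the base point $\psi$,
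\[
G^\psi_\theta y=G^\psi_\theta h+O(\delta_\omega)=F^\theta_\phi-F^\theta_\psi+O(\delta_\omega+u\Lg(u))\quad\text{in }L^1.
\]
Put $\psi_t:=\psi_{\omega+t\dot\omega}$. A second application of Lemma~\ref{lem:lin} gives, as $t\downarrow0$ and uniformly in $\theta$,
\[
F^\theta_{\psi_t}-F^\theta_\phi=(1-t)(F^\theta_\psi-F^\theta_\phi)+t\,O(\delta_\omega+u\Lg(u))+o(t)\quad\text{in }L^1.
\]
By (F2), stationarity forces $\Lc_q(\psi)\lesssim\delta_\omega+u\Lg(u)$. Compare this with (i), and choose $u_0$ so small that the term $u\Lg(u)$ is absorbed.\qed

\subsection{Formulas at the vacuum}\label{sec:vac}

In the remaining proofs the base point is $h_0$, and we omit it from $G_\theta$, $w_\theta$, $N_q$ and $v_{\theta,\mu}$. Since $\ip{h_0}{V(k\theta)e_z}=\ip{e_{-ik\theta}}{e_z}$, the measure $\ip{h_0}{E_\theta(\cdot)e_z}$ has density
\begin{equation}\label{eq:dens}
\pi^{-1/2}e^{-|z|^2/4}\,e^{-(s-\theta^*z/2)^2}.
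\end{equation}
Consequently, for $a\in\C$,
\begin{equation}\label{eq:Gcoh}
G_\theta(ae_z)(s)=2\pi^{-1/2}e^{-|z|^2/4}\Re\Big(a\int_s^{s-\theta^*z/2}e^{-t^2}dt\Big).
\end{equation}
In particular, for admissible $f$ the function $G_\theta f(s)$ is $R^C$-Lipschitz in $(\theta,s)$. The modulus of \eqref{eq:dens} is a Gaussian centered at $\frac12\Re\theta^*z$. Its mass is $e^{-\mathfrak d^2/4}$, where
\[
\mathfrak d:=\big(|z|^2-(\Im\theta^*z)^2\big)^{1/2}=\dist(z,\R i\theta).
\]
Hence
\begin{equation}\label{eq:off}
\|G_\theta(ae_z)\|_{L^\infty}+w_\theta(ae_z)\lesssim|a|(1+|z|)\,e^{-\mathfrak d^2/4}.
\end{equation}

For $z\in\C$ let $\dot e_z$ be the derivative of the entire function $z\mapsto e^{|z|^2/4}e_{z\eo}$. Then $\|\dot e_z\|\le(1+|z|)e^{|z|^2/4}$, and differentiating \eqref{eq:Gcoh} gives
\begin{equation}\label{eq:Gdot}
G_\theta(a\dot e_z)(s)=-\pi^{-1/2}\Re\big(a\,\bar\theta_1\,e^{-(s-\bar\theta_1z/2)^2}\big).
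\end{equation}
Taylor expansion at $z=0$ shows that there are real multiples $\eta_2$ and $\eta_4$ of $h_{2\eo}$ and $h_{4\eo}$ with
\begin{equation}\label{eq:GHerm}
G_\theta\eta_2=\Re(\theta_1^2)\,s\,e^{-s^2},\qquad G_\theta\eta_4=\Re(\theta_1^4)\,(\tfrac32s-s^3)\,e^{-s^2}.
\end{equation}
By Cauchy's formula, each fixed Hermite function is admissible. So is $e^{-|z|^2/4}\dot e_z$ for $|z|\le R$, by the same formula on a circle of radius $1/R$.

Finally put $\epsilon:=e^{-AR^2}$, where the constant $A\ge1$ is large in terms of \eqref{eq:adm}. For the admissible vectors $f$ used below, the normalization of $h_0+\epsilon f$ has $\Mo\to1$, so it satisfies $\Mo\le\Lambda$.

\subsection{Proof of Theorem~\ref{thm:B}}

\paragraph{The targets.}
Outside the four caps of radius $\gamma/4$ about $\pm\eo$ and $\pm i\eo$, we have $|\Re\theta_1^2|\le1-2\kappa_0$ for a constant $\kappa_0>0$. Take $g$ from Lemma~\ref{lem:g}, for $q=\infty$ and the base point $h_0$. Choose $\Theta\asymp R^{n+3/4}$ with $\sup_\theta w_\theta(\Theta g)\le\kappa_0$. Put
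\[
\nu:=\frac R{1000},\qquad z_0:=\frac R4+i\nu,\qquad\eta:=i\sqrt\pi\,e^{z_0^2/4-R^2/16}\,\dot e_{z_0},\qquad\eta_\sharp(x):=\Re\big(\eta(x)+\eta(-x)\big).
\]
Then $\|\eta_\sharp\|\lesssim Re^{-R^2/32}$. For $\tau\in[R^{-2},R^{-1}]$ define
\[
f_\tau:=\eta_2+\tau\eta_4+\eta_\sharp+\Theta g,\qquad\phi_\tau:=\frac{h_0+\epsilon f_\tau}{\|h_0+\epsilon f_\tau\|}.
\]
The target $\phi_\tau$ is real and even. By Lemma~\ref{lem:lin},
\begin{equation}\label{eq:exact}
\epsilon^{-1}(F^\theta_{\phi_\tau}-F^\theta_{h_0})=G_\theta f_\tau+O(e^{-R^2/2})\quad\text{in }L^1\text{ and in }L^\infty.
\end{equation}
Let $\mathcal A_\tau$ be the set of pairs $(\theta,\mu)$ that are active at $h_0$ for this target and for which $\mu$ is even and $\Re\theta_1\ge0$. It is nonempty, because the slices of even states are symmetric and unchanged by $\theta\mapsto-\theta$.

\paragraph{Step 1: the active directions.}
We show that every $(\theta,\mu)\in\mathcal A_\tau$ satisfies
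\begin{equation}\label{eq:loc}
|\theta-\eo|\le3e^{-R^2/80}.
\end{equation}
Write $W(\theta):=\epsilon^{-1}\mathcal W_\theta(h_0)$ and $P_\pm(s):=(\pm s+\tau(\frac32s-s^3))e^{-s^2}$. We have $\int|s|e^{-s^2}ds=\int|s|^3e^{-s^2}ds=1$, and $P_-$ has the sign of $-s$. Thus $\|P_-\|_{L^1}=1-\tau/2$ and $\|P_+\|_{L^1}\ge1+\tau/2$.

Outside the four caps, $W\le1-\kappa_0+o(1)\le1$ by \eqref{eq:GHerm}. In the cap about $\eo$ or $i\eo$, let $\rho$ be the distance from $\theta$ to the center. Then $|\Re\theta_1^2|\le1-\rho^2/2$ and $\Re\theta_1^4=|\Re\theta_1^2|+O(\rho^2)$. Therefore
\[
G_\theta(\eta_2+\tau\eta_4)=|\Re\theta_1^2|\,P_\pm+O(\tau\rho^2)\quad\text{in }L^1,
\]
with the sign $+$ near $\eo$ and $-$ near $i\eo$.

In the cap about $i\eo$, \eqref{eq:cap} gives $\mathfrak d\ge\gamma R/4$ on $\mathcal D^\sharp$. So \eqref{eq:off} gives $W\le\|P_-\|_{L^1}+o(\tau)\le1$ there. In the cap about $\eo$ we have $\mathfrak d\ge0.99R$ on $\mathcal D^\sharp$, so
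\begin{equation}\label{eq:gsmall}
G_\theta(\Theta g)=O(e^{-0.24R^2})\quad\text{in }L^1\text{ and in }L^\infty.
\end{equation}
Hence in this cap $W(\theta)\le\|P_+\|_{L^1}-\rho^2/4+e^{-R^2/40}$, while $W(\eo)\ge\|P_+\|_{L^1}-e^{-R^2/40}>1$. Since $W(-\theta)=W(\theta)$, this proves \eqref{eq:loc}.

\paragraph{Step 2: the active potentials.}
Put $\mathcal E:=e^{-R^2/100}$ and let $(\theta,\mu)\in\mathcal A_\tau$. By \eqref{eq:Gcoh},
\[
G_\theta\eta_\sharp=\tfrac12(G_\theta+G_{\bar\theta}+G_{-\theta}+G_{-\bar\theta})\eta.
\]
We evaluate the four terms by \eqref{eq:Gdot} and \eqref{eq:loc}. For $0\le s\le R$, each of the first two equals $e^{-s^2}e^{Rs/4-R^2/16}(\sin\nu s+O(\mathcal E))$, and each of the last two is $O(e^{-s^2-R^2/16})$. Together with \eqref{eq:GHerm}, \eqref{eq:exact} and \eqref{eq:gsmall}, this gives
\begin{equation}\label{eq:sign}
\epsilon^{-1}e^{s^2}(F^\theta_{\phi_\tau}-F^\theta_{h_0})(s)=(1+\tfrac32\tau)s-\tau s^3+e^{Rs/4-R^2/16}\big(\sin\nu s+O(\mathcal E)\big)+O\big(\mathcal E+e^{s^2-0.24R^2}\big).
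\end{equation}
Since the pair is active, $\mu'$ equals the sign of \eqref{eq:sign} almost everywhere on the set where \eqref{eq:sign} is nonzero.

For $s\in[0.3R,0.51R]$ we have $Rs/4-R^2/16\ge R^2/80$ and
\[
s^2-0.24R^2-(Rs/4-R^2/16)\le-0.04R^2,
\]
the latter by convexity and evaluation at the endpoints. On this interval \eqref{eq:sign} is therefore a positive multiple of $\sin\nu s+O(\mathcal E)$. So $\mu'=\sgn\sin\nu s$ there, outside a set of measure $O(R\mathcal E)$. Introduce the triangular wave
\[
T(s):=-\frac4{\pi\nu}\sum_{j\ge1\text{ odd}}\frac{\cos j\nu s}{j^2},\qquad T'=\sgn\sin\nu s,
\]
and the numbers $\bar\mu:=\pi^{-1/2}\int\mu(s)e^{-s^2}ds\in[-1,1]$ and $\Delta(\mu):=\mu(R/2)-T(R/2)-\bar\mu$. We have shown that
\begin{equation}\label{eq:tri}
\mu(s)-\bar\mu=T(s)+\Delta(\mu)+O(R\mathcal E)\qquad(0.3R\le s\le0.51R).
\end{equation}

\paragraph{Step 3: the choice of $\tau$.}
On $[0,0.2R]$, the right side of \eqref{eq:sign} is $(1+\frac32\tau)s-\tau s^3+o(1)$. If $\tau=R^{-2}$, it is positive on $[1,0.2R]$. If $\tau=R^{-1}$, it is negative on $[2\sqrt R,0.2R]$. The function $\mu$ changes by at most $0.1R$ on $[0.2R,0.3R]$, and by $o(1)$ on $[0.3R,0.5R]$ by \eqref{eq:tri}. Hence $\Delta>0$ on all of $\mathcal A_\tau$ in the first case, and $\Delta<0$ on all of $\mathcal A_\tau$ in the second.

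Consider the two sets
\[
\big\{\tau\in[R^{-2},R^{-1}]:\ \pm\Delta(\mu)\ge0\text{ for some }(\theta,\mu)\in\mathcal A_\tau\big\}.
\]
They are closed, by the compactness and continuity in (F1) and the continuity of $\Delta$ on $\Kc$. They are nonempty and cover the interval, so they intersect. Fix $\tau$ in the intersection and put $\phi:=\phi_\tau$. There are pairs $(\theta^\pm,\mu^\pm)\in\mathcal A_\tau$ and weights $p_\pm\ge0$ of sum $1$ with $\sum_\pm p_\pm\Delta(\mu^\pm)=0$. Since $\phi$ and $h_0$ are real, the pairs $(\overline{\theta^\pm},\mu^\pm)$ are active as well. Put
\[
v:=\sum_\pm\frac{p_\pm}2\big(v_{\theta^\pm,\mu^\pm}+v_{\overline{\theta^\pm},\mu^\pm}\big).
\]
This vector is real, even and orthogonal to $h_0$.

\paragraph{Step 4: the zeros of the gradient.}
Let $y\in\R^n$ satisfy $|y-R\eo|\le R/100$. Then $y_1/2$ lies at distance at least $R/200$ from the complement of $[0.3R,0.51R]$. By \eqref{eq:dens}, \eqref{eq:loc}, \eqref{eq:tri} and the choice of $p_\pm$,
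\begin{align*}
e^{|y|^2/4}\ip v{e_y}&=\pi^{-1/2}\int T(s)\,e^{-(s-y_1/2)^2}ds+O\big(R^Ce^{-(R/200)^2}\big)\\
&=-\frac4{\pi\nu}\,e^{-\nu^2/4}\Big(\cos\frac{\nu y_1}2+o(1)\Big).
\end{align*}
The second equality uses $\nu/2=R/2000<R/200$. Thus, within this ball, the real continuous function $y\mapsto\ip v{e_y}$ has opposite signs on consecutive hyperplanes $y_1\in(2\pi/\nu)\mathbb Z$. Let $\mathcal N:=\{y\in\R^n:\ip v{e_y}=0\}$. Then $0\in\mathcal N$ and $\mathcal N=-\mathcal N$.

\paragraph{Step 5: approximation by units centered at the zeros.}
Put $\varrho:=4\gamma R$, so that $\nu=250\varrho$. Let $z\in\mathcal D$, and write $z=y+it_0\mathbf n$ with $y\in\R^n$, $t_0>0$ and a real unit vector $\mathbf n$. By \eqref{eq:cap}, $|z-R\eo|\le\varrho$ and $\mathbf n_1\ge\frac12$. The segment $\{y+t\mathbf n:|t|\le\varrho\}$ lies in the ball of Step~4, and its first coordinate covers an interval of length at least $\varrho$. It therefore contains $J:=\lceil20\varrho^2\rceil$ distinct points $y+t_j\mathbf n$ of $\mathcal N$.

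Let $f$ be a unit vector orthogonal to the $J$ units with these centers. The function
\[
\Phi(t):=e^{|t|^2/4}\ip f{V(-iy)e_{t\mathbf n}}\qquad(t\in\C)
\]
is entire, and $|\Phi(t)|=e^{|t|^2/4}|\ip f{e_{y+t\mathbf n}}|$ by \eqref{eq:weyl}. In particular it vanishes at each $t_j$. The maximum principle for $\Phi(t)/\prod_j(t-t_j)$ on $|t|\le5\varrho$ gives
\[
|\ip f{e_z}|\le|\Phi(it_0)|\le e^{25\varrho^2/4}\Big(\frac{2\varrho}{4\varrho}\Big)^J\le e^{-\varrho^2}.
\]
Hence $e_z$ is within $e^{-\varrho^2}$ of the span of $J$ units centered in $\mathcal N$. By conjugation and reflection, this holds for all $z\in\mathcal D^\sharp$.

The map $z\mapsto e_z$ is $O(R)$-Lipschitz on $|z|\le2R$. So $\Theta g$ is within distance $1$ of a Riemann sum with at most $R^C$ nodes in $\mathcal D^\sharp$ and total weight at most $R^C$. It follows that $\Theta g$ is within distance $2$ of the span of at most $R^C$ units centered in $\mathcal N$.

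\paragraph{Step 6: the network.}
Let $\omega$ consist of a unit of amplitude $1$ centered at $0$ and of the units of Step~5, each with amplitude $0$. Then $\psi_\omega=h_0$ and
\[
\ran\mathscr J(\omega)=\mathcal V(c)+\spn_\R\{x_1h_0,\dots,x_nh_0\}.
\]
The vector $v$ is orthogonal to the first summand because all centers lie in $\mathcal N$, and to the second because $v$ is even. The convex combination of the functionals $I_{\theta,\mu}$ with the weights that define $v$ is at most $\Lc_\infty$ everywhere and equals it at $\omega$. By (F1), its derivative with respect to the parameters vanishes at $\omega$. All one-sided derivatives of the loss at $\omega$ are therefore nonnegative, and $\omega$ is stationary.

By Step~5, $\dist(f_\tau,\mathcal V(c))\lesssim1$, so $d_\omega\lesssim\epsilon$. The component of $f_\tau$ orthogonal to $h_0$ has norm $\asymp\Theta$. Thus $u\asymp\epsilon^2R^{2(n+3/4)}$ and $\Lg(u)\asymp R^2$, which proves the theorem.\qed

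\subsection{Proof of Theorem~\ref{thm:C}}

Put $H:=\log R$ and $\ell:=\sqrt R/H$. A quantity is \emph{negligible} if it is $o(R^{-M})$ for every $M$, uniformly in the parameters. We write $y=(y_1,y')$ and $\theta=(\theta_1,\theta')=\xi+i\varpi$. For $n=1$ the primed variables are absent.

\paragraph{The target and the parameters.}
Let $K(t):=\ell^{-1}(1-|t|/\ell)_+$. Its Fourier transform is $\hat K(s)=\big(\frac{\sin(\ell s/2)}{\ell s/2}\big)^2\in[0,1]$. Define
\[
\eta_0:=\frac{-5i}{2\sqrt{2\pi}\,R}\int_{-2H}^{2H}e^{-p^2/4}\,\dot e_{ip}\,dp,\qquad\eta_1:=\int K(t)\,e_{(R+t)\eo}\,dt,\qquad\phi:=\frac{h_0+\epsilon(2\eta_1-\eta_0)}{\|h_0+\epsilon(2\eta_1-\eta_0)\|}.
\]
Then $\|\eta_0\|\lesssim H^2/R$ and $\|\eta_1\|\lesssim\|K\|_{L^2}\lesssim\ell^{-1/2}$. Consider the networks $\Psi=e_{\epsilon b}+\epsilon a\,e_{R\eo+y}$, where $(b,a,y)$ ranges over the compact set
\[
\mathcal B:=\big\{|b|\le\ell^{-1/2},\ \tfrac12\le|a|\le\tfrac32,\ |y_1|\le2\ell,\ |y'|\le3\big\}\subset\R^n\times\C\times\R^n.
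\]
Their states $\psi$ satisfy $\Mo(\psi)\le\Lambda$. Put $f_b:=\eta_0+(b\cdot x)h_0$ and $g_{a,y}:=a\,e_{R\eo+y}-2\eta_1$. Applying Lemma~\ref{lem:lin} to $\psi$ and to $\phi$ gives
\begin{equation}\label{eq:Clin}
\epsilon^{-1}\Lc_q(\psi)=N_q(f_b+g_{a,y})+\text{negligible}.
\end{equation}
We show that the minimum over $\mathcal B$ is not attained on its boundary.

\paragraph{Step 1: the fringes.}
Let $|\theta-i\eo|\le H/R$ and $|s|\le H$, and put $m(s):=\frac2{\sqrt\pi R}e^{-s^2/2}$ and $t:=R\xi_1$. In this range,
\[
\bar\theta_1=-i+O(H/R),\qquad1+\bar\theta_1^2=-2i\xi_1+O(H^2/R^2).
\]
By \eqref{eq:Gdot} and $\int_\R e^{-p^2/4-(s-p/2)^2}dp=\sqrt{2\pi}\,e^{-s^2/2}$, we have $G_\theta\eta_0=(\frac54+o(1))m$. For all $\theta$ and $s$, \eqref{eq:Gcoh} gives
\begin{equation}\label{eq:shift}
G_\theta\big((b\cdot x)h_0\big)(s)=-\pi^{-1/2}(\xi\cdot b)\,e^{-s^2}.
\end{equation}
In the present range this is $o(m)$. Thus $G_\theta f_b=(\frac54+o(1))m>0$.

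Now let $z=R\eo+y$ with $|y_1|\le2\ell$ and $|y'|\le3$. The upper limit in \eqref{eq:Gcoh} is $\zeta=\frac{iR}2(1+o(1))$. By the standard asymptotics of the error function, the integral there equals $-e^{-\zeta^2}(1+o(1))/(2\zeta)$. Hence
\[
G_\theta(ae_z)(s)=\frac2{\sqrt\pi R}\,e^{-s^2}\Re\big(ia\,e^{Q(z)}(1+o(1))\big),\qquad Q(z):=s\,\theta^*z-\tfrac14\big(|z|^2+(\theta^*z)^2\big).
\]
We have $\Re Q(R\eo)=st-t^2/2-R^2|\theta'|^2/4$. Since $H\ell^2/R\to0$ and $H^2\ell/R\to0$,
\begin{align*}
Q(z)-Q(R\eo)&=s\,\theta^*y-\tfrac R2\big(y_1+\bar\theta_1\theta^*y\big)-\tfrac14\big(|y|^2+(\theta^*y)^2\big)\\
&=-i(s-t)y_1+\tfrac i2R\,\overline{\theta'}\cdot y'-\tfrac14|y'|^2+o(1).
\end{align*}
Put $\Xi(y'):=\exp(-\frac14R^2|\theta'|^2+\frac i2R\,\overline{\theta'}\cdot y'-\frac14|y'|^2)$, which has modulus at most $1$, and put $\Upsilon:=\frac\pi2+\Im Q(R\eo)$. Then $\partial_s\Upsilon=-R\varpi_1$. Integrating against $K$ for the term $\eta_1$, we obtain
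\begin{equation}\label{eq:fringe}
\begin{gathered}
G_\theta(f_b+g_{a,y})(s)=m(s)\Big(\frac54+\Re\big(e^{i\Upsilon}\mathsf A\big)+o(1)\Big),\\
\mathsf A:=e^{-(s-t)^2/2}\big(a\,e^{-i(s-t)y_1}\,\Xi(y')-2\hat K(s-t)\,\Xi(0)\big).
\end{gathered}
\end{equation}

\paragraph{Step 2: only the negative part counts.}
If $\theta$ is at distance more than $H/R$ from both $\pm i\eo$, then $\mathfrak d\ge H/2$ for all coherent states occurring in $g_{a,y}$. By \eqref{eq:off}, $w_\theta(g_{a,y})$ is then negligible.

If $|\theta-i\eo|\le H/R$, the densities \eqref{eq:dens} of these coherent states are centered in $[-0.6H,0.6H]$, so $\int_{|s|>H}|G_\theta g_{a,y}|$ is negligible. So is $\int_\R G_\theta g_{a,y}=-2\Re\ip{X_\theta h_0}{g_{a,y}}$. Write $G^-:=\max\{-G,0\}$, so that $|G|=G+2G^-$. Since $G_\theta f_b>0$ on $[-H,H]$, we get
\begin{equation}\label{eq:neg}
w_\theta(f_b+g_{a,y})=w_\theta(f_b)+2\int_{-H}^H\big(G_\theta(f_b+g_{a,y})\big)^-ds+\text{negligible}.
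\end{equation}
Directions near $-i\eo$ are covered by $w_{-\theta}=w_\theta$. Thus $w_\theta(f_b+g_{a,y})\ge w_\theta(f_b)-\text{negligible}$ for all $\theta$. For $(a,y)=(1,0)$ we have $|\mathsf A|\le|1-2\hat K(s-t)|\le1$, and the negative part vanishes. Hence
\begin{equation}\label{eq:floor}
N_q(f_b+g_{1,0})=N_q(f_b)+\text{negligible}.
\end{equation}

\paragraph{Step 3: the boundary.}
Suppose first that a constraint on $(a,y)$ holds with equality. Then $|\mathsf A|\ge\frac32-o(1)$ at one of the following points, all of which have $t=0$.
\begin{itemize}
\item If $|a|=\frac12$ or $|y'|=3$, take $\theta=i\eo$ and $s=0$. There $\hat K=1$ and $|a\,\Xi(y')|\le\frac12$.
\item If $|a|=\frac32$, take $\xi=0$, $\varpi'=y'/R$, $\varpi_1>0$ and $s=2\pi/\ell$. There $\hat K=0$ and $\Xi(y')=1$.
\item If $|y_1|=2\ell$, take $\theta=i\eo$ and $|s|\le\pi/(2\ell)$ such that $ae^{-isy_1}<0$. There $2\hat K\ge16/\pi^2>\frac32$.
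\end{itemize}
Moving $s$ by up to $7/R$ turns $e^{i\Upsilon}$ through a full circle and changes $\mathsf A$ by $o(1)$. So \eqref{eq:fringe} is at most $-m(s)/5$ at some point with $s=o(1)$. By the Lipschitz bound after \eqref{eq:Gcoh}, the integral in \eqref{eq:neg} is at least $R^{-C}$ on a set of directions of measure at least $R^{-C}$. Now $q<\infty$, all the quantities $w_\theta$ here are $O(1)$, and $(w+w')^q\ge w^q+w'^q$ for $w,w'\ge0$. It follows that
\[
N_q(f_b+g_{a,y})\ge N_q(f_b)+R^{-C}.
\]
By \eqref{eq:Clin} and \eqref{eq:floor}, the loss at $(b,a,y)$ is strictly larger than at $(b,1,0)$.

Suppose next that $|b|=\ell^{-1/2}$. By \eqref{eq:shift}, the bound on $\|\eta_0\|$ and Step~2, $N_q(f_b+g_{a,y})\gtrsim\ell^{-1/2}$. The value at $(0,1,0)$ is $O(H^2/R)$, which is smaller.

\paragraph{Step 4: conclusion.}
The loss attains its minimum over $\mathcal B$ at an interior point. Multiplying both amplitudes by the same nonzero complex number does not change the loss. Hence this point is a local minimizer $\omega$ with respect to all parameters. We have $d_\omega\le\|\phi-e_{\epsilon b}\|\lesssim\epsilon\ell^{-1/2}$. On the other hand, $|a|\asymp1$ and the two units are nearly orthogonal, so $\dist(e_{\epsilon b},\C\psi_\omega)\asymp\epsilon$. Therefore $u=\dist(\phi,\C\psi_\omega)^2\asymp\epsilon^2$ and $u\gtrsim\ell\,d_\omega^2$. Since $\Lg(u)\asymp R^2$, we have $\ell\asymp\Lg(u)^{1/4}/\log\Lg(u)$.\qed

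\subsection{Proof of Proposition~\ref{prop:lin}}

Put $\kappa:=N_q(\eta_2)\asymp1$. Take $g$ from Lemma~\ref{lem:g} and $\Theta\asymp R^\alpha$ with $N_q(\Theta g)\le\kappa/4$. Let $f:=\eta_2+\Theta g$, and let $\phi$ be the normalization of $h_0+\epsilon f$.

If $q<\infty$, define $\mu_\theta\in\Kc$ by $\mu_\theta':=\sgn(F^\theta_\phi-F^\theta_{h_0})$ and put
\[
I:=\int\Big(\frac{\mathcal W_\theta(h_0)}{\Lc_q(h_0)}\Big)^{q-1}I_{\theta,\mu_\theta}\,d\varsigma(\theta).
\]
If $q=\infty$, put $I:=\frac12(I_{\theta,\mu}+I_{\bar\theta,\mu})$ for an active pair. In both cases $I\le\Lc_q$, with equality at $h_0$. The derivative of $I$ at $h_0$ is $2\Re\ip v\cdot$, where $v\perp h_0$ is the corresponding average of the $v_{\theta,\mu}$. The vector $v$ is real because $\phi$ is real. It lies in $\Qs$, since $\|v_{\theta,\mu}\|_\Qs$ does not depend on $\theta$ and is bounded uniformly in $\mu$ for $\theta=\eo$.

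By \eqref{eq:dual}, H\"older's inequality and Lemma~\ref{lem:lin},
\[
|2\ip v{\Theta g}|\le\kappa/4,\qquad-2\ip vf=N_q(f)+o(1),\qquad\tfrac34\kappa\le N_q(f)\le\tfrac54\kappa.
\]
Hence $|\ip v{\eta_2}|\ge\kappa/5$, so $\|v\|\gtrsim1$, and $|\ip vf|\lesssim1$. Let $\mathcal V$ be the complex span of $h_0$ and $f-\ip vfv/\|v\|^2$. Then $v\perp\mathcal V$, so $h_0$ is stationary on $\mathcal V$ as in Step~6 of the proof of Theorem~\ref{thm:B}. Finally $\dist(\phi,\mathcal V)\lesssim\epsilon$, $u\asymp\epsilon^2R^{2\alpha}$ and $\Lg(u)\asymp R^2$.\qed

\section{Discussion}\label{sec:discussion}

\paragraph{On the estimates of \cite{K}.}
The power of the logarithm in the stability estimate is now determined for all $n$ and $q$. For the max-sliced loss, so is the power in the bound at finite width. For no $q$ does a bound $u\le C\delta_\omega^2$ hold under the hypotheses of \cite[Proposition~4.1]{K}, even with the larger quantity $d_\omega$ in place of $\delta_\omega$. In Theorem~\ref{thm:C}, deleting the second unit of the local minimizer would divide the infidelity by a factor that tends to infinity. These statements are asymptotic and their constants are not explicit, so they do not conflict with the small ratios observed for one target in \cite{K}.

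\paragraph{Open points.}
For $q<\infty$, the optimal exponent for Gaussian networks lies between $\frac14$ and $\alpha$, and we have not determined it. By Proposition~\ref{prop:lin}, a proof of an exponent below $\alpha$ would have to use properties of the units. Theorems~\ref{thm:B} and~\ref{thm:C} use $\sigma=1$ and a sequence of targets tending to the vacuum, so they limit estimates that are uniform over the moment class, as those of \cite{K} are. They do not decide whether the ratio is unbounded for one fixed target. We do not claim that the stationary points of Theorem~\ref{thm:B} are local minimizers, or that training from random centers reaches the points of either theorem.

\end{document}
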